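# Learning Infinite Layer Networks Beyond the Reach of the Kernel Trick

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinite layer network integrates bounded units, distributed according to a prior $\mu$, against an output weight $f$. Kernel methods learn such networks when $f$ is bounded in $L_2(\mu)$, and Livni, Carmon and Globerson showed that sampled units can replace the kernel. We determine, up to logarithmic factors, the cost of learning from sampled units for every degree of concentration of an integrable weight. One online algorithm is simultaneously optimal in examples, draws from the prior, evaluations in training, and evaluations per prediction.

The norm that governs the training cost turns out to be that of $L_{4/3}(\mu)$. For convex Lipschitz losses, its unit ball can be learned to error $O(1/\sqrt T)$ from $\tilde O(T)$ examples with $\tilde O(T^2)$ evaluations. The much smaller $L_\infty$ ball already requires this cost, and every $L_p$ ball with $p<4/3$ requires polynomially more. On the $L_{4/3}$ ball, the usual random feature scheme needs $\Omega(T^3)$ evaluations, and a learner that has only the exact kernel needs $\Omega(T^2)$ *examples*. For the squared loss the cost is $\tilde\Theta(T^{3/2})$, down to $p=4/3$ when the model is well specified and down to $p=3/2$ when it is not.

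## 1 Introduction

One way to obtain neural architectures that can provably be trained is to make the hidden layer infinite. The resulting infinite layer network (ILN) computes

$$F_f(x)=\int\psi(x;w)f(w)\,d\mu(w).$$

The unit $\psi(\cdot\,;w)$ may be a single neuron or a deep network. The prior $\mu$ is fixed, and only $f$ is learned. If the kernel $\mathbb E_{w\sim\mu}[\psi(x;w)\psi(x';w)]$ can be computed, then $T$ examples and $T^2$ kernel entries give excess risk $O(B/\sqrt T)$ against all $f$ with $\|f\|_2\le B$. Livni, Carmon and Globerson (2017) reached this rate for the squared loss without the kernel, using $\tilde O(B^4T^2)$ evaluations of sampled units.

Their result removes the kernel from the algorithm, but the benchmark is still the kernel's own class. That class is unforgiving of a poor prior. If the useful units have prior probability $\pi$, then $\|f\|_2^2\ge\|f\|_1^2/\pi$, and the sample size grows accordingly. A learner that samples units has an option that a kernel method lacks, since it can test units individually and retain the useful ones. We therefore ask which ILNs can be learned by sampling, and at what cost.

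We answer this question for general weights $f\in L_1(\mu)$. For Lipschitz losses the answer is roughly as follows. Remove the highest values of $f$, of total mass $\epsilon$, and call the remainder $h$. Then excess risk of order $\epsilon$ costs

$$\frac{\|h\|_1^2}{\epsilon^2}\ \text{ examples},\qquad \frac{\|h\|_2^2}{\epsilon^2}\ \text{ draws from }\mu,\qquad \frac{\|h\|_{4/3}^4}{\epsilon^4}\ \text{ evaluations of }\psi .$$

The third quantity can be polynomially smaller than the product of the first two. An optimal learner must then leave most of the table of examples against units unevaluated. Ours evaluates the $j$-th unit on a fraction of the examples proportional to $1/j$. A learner restricted to the kernel needs as many examples as we need draws. Sampling units can thus learn classes at a rate that no use of the kernel attains.

## 2 Problem Setup

An instance consists of a probability space $(\Omega,\mu)$, a measurable function $\psi:\mathcal X\times\Omega\to[-1,1]$, and a distribution of examples $(x,y)\in\mathcal X\times[-1,1]$. Norms $\|\cdot\|_p$ of weights are taken in $L_p(\mu)$, and $p'=p/(p-1)$.

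**The learner.** A learner receives $n$ IID examples and makes at most $m$ draws from $\mu$. It sees the labels. It obtains information about inputs and units only by requesting values $\psi(x_i;w_j)$, which it may do adaptively. On every instance it makes at most $q$ such evaluations in expectation.

Its output is an arbitrary, possibly randomized, predictor $\hat G$. The predictor may draw further units, and it makes at most $k$ evaluations, all on the test input. Its risk $L(\hat G)=\mathbb E\,\ell(\hat G(x),y)$ is averaged over the test example and its own coins. We write $L(f)$ for $L(F_f)$.

**The class.** A *profile* is a continuous, concave, nondecreasing function $\Lambda:[0,1]\to[0,\infty)$ with $\Lambda(0)=0$. It limits the weight that rare units may carry:

$$\mathcal H_\Lambda=\Big\{f:\ \int_V|f|\,d\mu\le\Lambda(\mu(V))\ \text{ for all measurable }V\Big\}.$$

Every integrable $f$ lies in such a class. It suffices to let $\Lambda(\pi)$ be the integral over $[0,\pi]$ of the decreasing rearrangement of $|f|$. By Hölder's inequality, the profile $B\pi^{1/p'}$ covers the $L_p$ ball of radius $B$.

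We call $f$ *flat* if, for some $\pi\in(0,1]$,

$$\|f\|_1\le\Lambda(\pi)\quad\text{and}\quad\|f\|_\infty\le\Lambda(\pi)/\pi .$$

Flat weights belong to $\mathcal H_\Lambda$ by concavity. For the profile $B\pi^{1/p'}$ they also satisfy $\|f\|_p\le B$.

**The loss.** Fix an accuracy $\epsilon\le1$. We treat three settings. Each has a tolerance $\delta$ for noise in the predictions and a tolerance $\tau$ for discarded weight.

| Setting | Assumption | $\delta$ | $\tau$ |
|---|---|---|---|
| Lipschitz | $\ell(\cdot,y)$ is convex and 2-Lipschitz | $\epsilon$ | $\epsilon$ |
| Smooth | as above with a 1-Lipschitz derivative, or $\ell(z,y)=\frac12(z-y)^2$ | $\sqrt\epsilon$ | $\epsilon$ |
| Well specified | squared loss, and $\mathbb E(F_f(x)-\mathbb E[y\mid x])^2\le\epsilon$ | $\sqrt\epsilon$ | $\sqrt\epsilon$ |

In the last setting, all guarantees refer only to weights $f$ satisfying the stated condition. Throughout we assume $\tau\le\Lambda(1)$.

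## 3 Main Results

Call $\pi\in(0,1]$ *admissible* if $\Lambda(\pi)\ge\tau$, and put

$$n_\pi=\frac{\Lambda(\pi)^2}{\epsilon^2},\qquad k_\pi=\max\Big\{1,\frac{\Lambda(\pi)^2}{\delta^2}\Big\}.$$

With suprema over admissible $\pi$, define

$$N=n_1,\qquad K=k_1,\qquad M=\sup_\pi\frac{k_\pi}{\pi},\qquad Q=\sup_\pi\frac{n_\pi k_\pi}{\pi}.$$

All four are at least 1, and $M\le Q$ and $NK\le Q$. Let $J=\lceil2+\log_2Q\rceil$. The notation $\tilde O$ hides fixed powers of $J$.

For the squared loss, let $\tilde\ell(\cdot,y)$ agree with $\ell(\cdot,y)$ on $[-1,1]$ and follow its tangents outside this interval. Then $\tilde\ell\le\ell$, and $\tilde\ell$ is convex and 2-Lipschitz with a 1-Lipschitz derivative. In this case we clip predictions to $[-1,1]$, after which their squared loss is at most $\tilde\ell$. For the other losses let $\tilde\ell=\ell$.

> **Algorithm 1: HARMONIC_GRADIENT**
>
> **Data:** $T,m,k,\kappa,A$.
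>
> Draw $w_1,\dots,w_m\sim\mu$. Set $r_j=\min\{1,\kappa/j\}$, $\zeta_j=0$ and $\eta=\frac12\sqrt{\ln(2m)/T}$.
>
> For $t=1,\dots,T$:
> 1. Define $v^{(t)}_j=A\sqrt{r_j}\,\sinh(\zeta_j)\big/\sum_i\cosh(\zeta_i)$.
> 2. Predict $E_t=\mathrm{ESTIMATE}(v^{(t)},x_t,k)$.
> 3. Observe $y_t$, and take a subgradient $g_t$ of $\tilde\ell(\cdot,y_t)$ at $E_t$.
> 4. Draw $U_t$ uniformly from $(0,1]$. For each $j\le\min\{m,\kappa/U_t\}$, subtract $\eta g_t\psi(x_t;w_j)/\sqrt{r_j}$ from $\zeta_j$.
>
> **Result:** $\hat G=\mathrm{ESTIMATE}(v^{(t)},\cdot\,,k)$ for a uniformly random $t\le T$.

> **Algorithm 2: ESTIMATE$(v,x,k)$**
>
> If $v=0$, return 0. Otherwise draw $j_1,\dots,j_k$ independently with probabilities proportional to $|v_j|$, and return $\frac{\sum_j|v_j|}{k}\sum_{i=1}^k\operatorname{sgn}(v_{j_i})\psi(x;w_{j_i})$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every profile and each setting, Algorithm 1 with the parameters in (2) below has the following properties.*

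1. *For every instance and every $f\in\mathcal H_\Lambda$,*
$$\mathbb E\big[(L(\hat G)-L(f))_+\big]\le C\epsilon .$$
*In particular, $L(\hat G)\le L(f)+4C\epsilon$ with probability at least $3/4$.*
2. *In the Lipschitz and smooth settings, for every fixed sequence of examples, its expected regret against every $f\in\mathcal H_\Lambda$ is at most $C\epsilon T$.*
3. *It uses $\tilde O(N)$ examples, $\tilde O(M)$ draws and $O(K)$ evaluations per prediction. Training takes $\tilde O(Q)$ evaluations and arithmetic operations in expectation.*

Each of these four resources is needed even when the other three are arbitrarily large.

**Theorem 2.** *Take the absolute loss in the Lipschitz setting and the squared loss in the other two. There is an absolute constant $c>0$ such that the following holds for every profile. Suppose that, for every instance and every flat $f$, a learner achieves $L(\hat G)\le L(f)+c\epsilon$ with probability at least $3/4$. Then*

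$$n\ge cN,\qquad k\ge cK,\qquad m\ge cM,\qquad q\ge cQ .$$

A *kernel learner* cannot evaluate units. It instead receives, for free, the exact kernel on all pairs among the training inputs and the test input. It may process these values and the labels in any way.

**Theorem 3.** *A kernel learner with the guarantee in Theorem 2 needs $n\ge c\,n_\pi/\pi$ examples, for every $\pi$ with $\Lambda(\pi)\ge\delta$.*

Substituting $\Lambda(\pi)=B\pi^{1/p'}$, for which each supremum is attained at an endpoint, gives the cost of every $L_p$ ball.

**Corollary 1.** *Let $1<p\le\infty$ and $B\ge\delta$. Theorems 1 and 2 hold for the class $\|f\|_p\le B$, with*

$$N=\frac{B^2}{\epsilon^2},\quad K=\frac{B^2}{\delta^2},\quad M=\max\Big\{\frac{B^2}{\delta^2},\Big(\frac B\tau\Big)^{p'}\Big\},\quad Q=\max\Big\{\frac{B^4}{\epsilon^2\delta^2},\ \frac{\tau^2}{\epsilon^2}\Big(\frac B\tau\Big)^{p'}\Big\}.$$

The usual random feature scheme evaluates every drawn unit on every example. By Theorem 2 it needs $\Omega(NM)$ evaluations, however it fits the weights. The table compares the three approaches for $B=1$, fixed $p\in(1,2]$ and $\epsilon=1/\sqrt T$. Algorithm 1 uses $\tilde O(T)$ examples in every row.

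| Setting | Optimal evaluations ($\tilde\Theta$) | Evaluations of the usual scheme ($\Omega$) | Examples for a kernel learner ($\Omega$) |
|---|---|---|---|
| Lipschitz | $T^{\max\{2,\ p'/2\}}$ | $T^{1+p'/2}$ | $T^{p'/2}$ |
| Smooth | $T^{\max\{3/2,\ p'/2\}}$ | $T^{1+p'/2}$ | $T^{1/2+p'/4}$ |
| Well specified | $T^{\max\{3/2,\ 1/2+p'/4\}}$ | $T^{1+p'/4}$ | $T^{1/2+p'/4}$ |

We can also identify the largest class that is learnable at the cost of a kernel matrix. It is the weak $L_{4/3}$ ball.

**Corollary 2.** *Let $0<\Lambda(1)\le1$. In the Lipschitz and smooth settings, $Q\le(B/\epsilon)^4$ for all $\epsilon\le\Lambda(1)$ if and only if $\Lambda(\pi)\le B\pi^{1/4}$ for all $\pi$.*

*Proof.* Sufficiency follows from $k_\pi\le n_\pi$. For necessity take $\epsilon=\Lambda(\pi)$, which gives $Q\ge1/\pi$. ∎

Theorem 1 is proved in Section 5 and Theorems 2 and 3 in Section 6. The lemmas are proved in the appendix.

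## 4 Related Work

Rahimi and Recht (2009) learn the $L_\infty$ ball under Lipschitz losses from about $T$ examples and $T$ units. For the $L_2$ ball, Dai et al. (2014) and Livni et al. (2017) give stochastic gradient methods, and Bach (2017a) gives approximation bounds. Rudi and Rosasco (2017) show that $\tilde O(\sqrt T)$ units suffice for ridge regression when the risk has a minimizer in the kernel's space. Our upper bounds for $p\ge2$ in the Lipschitz and well specified settings are therefore essentially known. At the other end, $p=1$ gives the convex networks of Bach (2017b).

The closest work on the intermediate classes is by Celentano, Misiakiewicz and Montanari (2021) and by Chen, Long and Wu (2023). The former approximate minimum $L_p$ norm interpolation with polynomially many units for $p>1$. The latter prove dimension-free approximation and estimation rates for these classes. Both use the full table of examples against units, a scheme that is subject to the $\Omega(NM)$ bound. To our knowledge, the optimal number of evaluations for $p<2$, the thresholds $4/3$ and $3/2$, and the characterization for general profiles are new.

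Our update is the exponentiated gradient method of Kivinen and Warmuth (1997), with sampled coordinates as in Cesa-Bianchi, Shalev-Shwartz and Shamir (2011) and Hazan and Koren (2012). Algorithm 2 also comes from that line of work, and Kukliansky and Shamir (2015) use nonuniform sampling there. Livni et al. suggested carrying these methods over to a continuum of attributes. Approximating an integral by sampled units goes back to Maurey (see Pisier, 1981). The idea of testing many candidates briefly and few at length is familiar from Hyperband (Li et al., 2018).

Lower bounds on the number of kernel entries are due to Cesa-Bianchi, Mansour and Shamir (2015) and Fernández, Woodruff and Yasuda (2019). Lower bounds on the number of examples are well known; see Shamir (2015) for the squared loss. We use the change of measure of Auer et al. (2002) to handle adaptive evaluations. Theorem 3 builds on the Hadamard obstruction of Warmuth and Vishwanathan (2005).

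## 5 Algorithm

For $u\in\mathbb R^m$ write $G_u=\sum_ju_j\psi(\cdot\,;w_j)$. Step 4 of Algorithm 1 probes unit $j$ with probability $r_j$. This increases the noise in its gradient by a factor $r_j^{-1/2}$, so the algorithm competes with the weighted ball

$$W=\Big\{u:\ \sum_j|u_j|/\sqrt{r_j}\le A\Big\}.$$

A unit with a large index $j$ is thus charged in proportion to $\sqrt j$.

To see why $W$ contains a good network, suppose we look for units like $w$ only among the first $R(w)$ draws. This gives an unbiased approximation of $F_f$ whose variance and charge are controlled by

$$\int\frac{f^2}{R}\,d\mu\qquad\text{and}\qquad\int|f|\sqrt R\,d\mu. \tag{1}$$

For $R$ proportional to $|f|^{2/3}$, both integrals become multiples of $\int|f|^{4/3}d\mu$. This is the origin of the exponent. The function $R$ appears only in the analysis.

Smooth losses need a further idea. We can afford only variance $\epsilon$, so the first order term of the risk may fluctuate by $\sqrt\epsilon$, which is too much. We offset this fluctuation by tilting $f$ in a descent direction before sampling from it.

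### 5.1 Analysis

Let $\tilde L$ denote the risk under $\tilde\ell$. The first lemma bounds the regret against $W$.

**Lemma 1.** *Suppose $T\ge\max\{1,m/\kappa\}\ln(2m)$ and $k\ge A^2/\delta^2$. Fix the units and the sequence of examples. For every $u\in W$,*

$$\frac1T\sum_t\mathbb E\,\tilde\ell(E_t,y_t)\le\frac1T\sum_t\tilde\ell(G_u(x_t),y_t)+4A\sqrt{\frac{\ln(2m)}T}+2\epsilon .$$

The next lemma converts a profile into bounds on norms.

**Lemma 2.** *For every $f\in\mathcal H_\Lambda$ there is $h$ with $|h|\le|f|$ and*

$$\|f-h\|_1\le\tau,\quad\|h\|_\infty\le\tau M,\quad\|h\|_2^2\le2J\min\{\delta^2M,\epsilon^2Q\},\quad\|h\|_{4/3}^4\le2J^3\epsilon^2\delta^2Q .$$

The third carries out the sampling behind (1), including the tilt.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ with the following property. Fix an instance and $f\in\mathcal H_\Lambda$. With probability at least $1/2$ over $\lceil6JM\rceil$ independent units, some vector $u$ satisfies*

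$$\tilde L(G_u)\le L(f)+C_0\epsilon,\qquad\sum_j|u_j|\le C_0\Lambda(1),\qquad\sum_j|u_j|\sqrt j\le C_0J^{3/2}\epsilon\sqrt Q .$$

**Proof of Theorem 1.** Choose

$$A=2C_0\Lambda(1),\quad m=J\lceil6JM\rceil,\quad\kappa=\frac{J^4Q}N,\quad k=\Big\lceil\frac{A^2}{\delta^2}\Big\rceil,\quad T=\Big\lceil\frac{A^2\ln(2m)}{\epsilon^2}\Big\rceil. \tag{2}$$

Since $M\le Q$ and $J\ge2$, we have $m/\kappa\le2N$. Also $T\ge4N\ln(2m)$. Hence Lemma 1 applies, and its error terms total at most $6\epsilon$.

Split the indices $1,\dots,m$ into their $J$ residue classes modulo $J$, and apply Lemma 3 to each class. With probability at least $1-2^{-J}$ it succeeds for one of them. The $j$-th member of a class has index at most $Jj$, and $r_i^{-1/2}\le1+\sqrt{i/\kappa}$. The resulting vector therefore has weighted norm at most

$$C_0\Lambda(1)+\sqrt{J/\kappa}\;C_0J^{3/2}\epsilon\sqrt Q=C_0\Lambda(1)+C_0\epsilon\sqrt N=A,$$

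so it lies in $W$. If every class fails, use $u=0$, for which $\tilde L(G_u)\le L(f)+2\Lambda(1)$. Since $2^{-J}\le1/(4N)\le\epsilon/(4\Lambda(1))$, we obtain

$$\mathbb E\Big[\Big(\min_{u\in W}\tilde L(G_u)-L(f)\Big)_+\Big]\le(C_0+1)\epsilon. \tag{3}$$

Item 2 follows from Lemma 1 and (3), applied to the uniform distribution on the given sequence.

For item 1, let $Y$ be the $\tilde\ell$-risk of the output before any clipping, so that $L(\hat G)\le Y$. Every $v^{(t)}$ lies in $W$ and Algorithm 2 is unbiased, so $Y\ge\min_W\tilde L(G_u)$ by Jensen's inequality. The vector $v^{(t)}$ is independent of $(x_t,y_t)$. Lemma 1, with $u$ the minimizer of $\tilde L(G_u)$ over $W$, therefore gives $\mathbb E[Y-\min_W\tilde L(G_u)]\le6\epsilon$. Adding (3) proves item 1.

Finally, the expected number of evaluations is at most

$$T\Big(k+\sum_jr_j\Big)\le T\big(k+\kappa(1+\ln m)\big)=O(J^6Q).$$

The vector $v^{(t)}$ is kept implicitly. We store $\sum_j\cosh\zeta_j$ and a binary tree of partial sums of $\sqrt{r_j}|\sinh\zeta_j|$. Initialization takes $O(m)$ operations, and each update or sampled index takes $O(\log m)$. ∎

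## 6 Lower Bounds

We use two standard facts about probability laws $P,P'$. The first is

$$\Delta(P,P'):=\int\frac{(dP-dP')^2}{2(dP+dP')}\le\mathrm H^2(P,P'):=\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\le\mathrm{KL}(P\|P'). \tag{4}$$

If a uniform sign selects between $P$ and $P'$, then $\Delta$ is the second moment of its posterior mean.

For the second, suppose an event has probability at least $5/8$ under $P$ and at most $\min\{1/2,e^{-u}\}$ under $P'$, where $u\ge0$. Data processing then gives

$$\mathrm{KL}(P\|P')\ge\max\{1/32,\ 5u/8-\ln2\}\ge(1+u)/100. \tag{5}$$

In both constructions the label is $y=az$, where $z\in\{\pm1\}$ and $a=\delta^2/\epsilon$. Thus $a=\epsilon$ for the absolute loss and $a=1$ for the squared loss. Define the *gain* of a predictor $G$ as $L(0)-L(G)$. For both losses,

$$L(0)-L(G)\ge\mathbb E[zG]-\mathbb E[G^2]/(2a). \tag{6}$$

This is an equality for the squared loss. For the absolute loss it follows from $|t|\le(t^2+a^2)/(2a)$, and the gain equals $\mathbb E[zG]$ when $|G|\le a$.

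We may assume that the learner predicts in $[-a,a]$, since clipping does not increase either loss. We write $\bar G(x)$ for the mean prediction at $x$. By convexity, its gain is at least that of $\hat G$.

### 6.1 Learners that sample units

Fix an admissible $\pi$. Put $b=\Lambda(\pi)$ and $b_0=\min\{b,\delta\}$, so that $b_0\ge\epsilon$ and $b_0\sqrt{k_\pi}=b$. Let

$$\alpha=\frac1{64},\qquad s=\lceil32k_\pi\rceil,\qquad d=\Big\lceil\frac{2s}\pi\Big\rceil,\qquad\nu=\frac sd\le\frac12,\qquad\gamma=\frac{\alpha\epsilon}{b_0\sqrt s}.$$

Then $d\ge k_\pi/\pi$, $\gamma^{-2}\ge n_\pi$ and $\gamma^2s\le\alpha^2$.

Let $\mu$ be uniform on $\{1,\dots,d\}$, and let $\psi(x;j)=x_j$ for $x\in\{\pm1\}^d$. Draw hidden independent variables $\theta_j$, equal to each of $\pm1$ with probability $\nu/2$ and to 0 otherwise. In an example, $z$ is uniform. Given $z$, the coordinates $x_j$ are independent with means $\gamma z\theta_j$.

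The *transcript* $\mathcal T$ consists of the learner's coins, all labels, the identities of all $m$ draws, and the answers it receives. It determines the predictor. Let $\theta'$ be obtained from $\theta$ by replacing its signs with fresh uniform signs, and put

$$\mathcal I=\mathrm{KL}\big(\mathrm{law}(\mathcal T,\theta)\,\|\,\mathrm{law}(\mathcal T,\theta')\big).$$

A successful learner must acquire information about these signs.

**Lemma 4.** *If the guarantee in Theorem 2 holds with $c\le\alpha^2/16$, then $\mathcal I\ge c_1s$ and $k\ge c_1k_\pi$, for an absolute constant $c_1>0$.*

Each training resource limits that information.

**Lemma 5.** $\mathcal I\le\nu\min\{m,\ 4\gamma^2dn,\ 8\gamma^2q\}$.

**Proof of Theorem 2.** Since $s=\nu d$, the two lemmas give

$$m\ge c_1d\ge\frac{c_1k_\pi}\pi,\qquad n\ge\frac{c_1}{4\gamma^2}\ge\frac{c_1n_\pi}4,\qquad q\ge\frac{c_1d}{8\gamma^2}\ge\frac{c_1n_\pi k_\pi}{8\pi},$$

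together with $k\ge c_1k_\pi$. These hold for every admissible $\pi$, including $\pi=1$. ∎

### 6.2 Kernel learners

**Proof of Theorem 3.** Let $b=\Lambda(\pi)\ge\delta$. Choose $s=4^i$ in $(b^2/(4\delta^2),\,b^2/\delta^2]$ and a power of two $D$ in $[1/\pi,2/\pi)$. Put $d=sD$.

Let $Z$ be the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Its rows are orthogonal and sum to 2. Let $H$ be the tensor product of $Z^{\otimes i}$ with a Hadamard matrix of order $D$ whose first column is all ones. Then $H$ is a $d\times d$ sign matrix with orthogonal rows. It has a set $V$ of $s$ columns on which every row sums to $\sqrt s$.

Draw $\sigma\in\{\pm1\}^d$ uniformly. Let inputs and units be uniform on $\{1,\dots,d\}$, and put $\psi(x;w)=\sigma_xH_{xw}$. The kernel is $\mathbf 1[x=x']$ for every $\sigma$. Given $x$, let $z$ have mean $\gamma\sigma_x$, where now $\gamma=\epsilon/(2\delta)$.

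The weight $f=\frac{\delta d}{2\sqrt s}\mathbf 1_V$ satisfies $\|f\|_1\le b/2$ and $\|f\|_\infty\le b/\pi$, so it is flat. Moreover $F_f(x)=\delta\sigma_x/2=\mathbb E[y\mid x]$. By (6) its gain is at least $\epsilon/8$, so a successful predictor gains at least $\epsilon/16$.

Reveal the identities of all inputs to the learner. Let $\|\bar G\|^2=\frac1d\sum_x\bar G(x)^2$, and let $e$ be the Euclidean unit vector proportional to $\bar G$, or zero if $\bar G=0$. Then

$$\mathbb E[z\bar G]=\gamma\|\bar G\|\langle e,\sigma\rangle/\sqrt d .$$

Under the squared loss, success gives $\mathbb E[z\bar G]\ge\epsilon/16+\|\bar G\|^2/2\ge\|\bar G\|\sqrt{\epsilon/8}$. Under the absolute loss it gives $\mathbb E[z\bar G]\ge\epsilon/16\ge\|\bar G\|/16$. In both cases $\langle e,\sigma\rangle\ge\sqrt d/8$, so this event has probability at least $3/4$.

Now replace the training signs $z$ by fair coins. Then $e$ is independent of $\sigma$. By symmetry and Hoeffding's inequality, the event has probability at most $\min\{1/2,\exp(-d/128)\}$. The KL divergence of the original experiment from this one is at most $n\gamma^2$. By (5),

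$$n\ge\frac d{12800\,\gamma^2}\ge\frac{n_\pi}{12800\,\pi}.\qquad∎$$

## 7 Discussion

The cost of learning an ILN from sampled units is determined by how much weight the target places on rare units. Rarity increases the number of examples only logarithmically. It increases the number of draws through an $L_2$ norm and, for Lipschitz losses, the running time through an $L_{4/3}$ norm. The kernel averages over units before the learner sees them, so a kernel learner pays for rarity in examples.

Our lower bounds concern a black box $\psi$, and particular architectures may admit faster algorithms. They apply to guarantees that hold with constant probability. A guarantee on the signed expected excess risk alone could be cheaper, because rare lucky runs can offset failures. We have not determined the logarithmic factors, or the cost for a learner that can query both the kernel and individual units.

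## A Proofs of Lemmas

### A.1 Proof of Lemma 1

Consider $2m$ experts $(j,\pm)$, with probabilities $\lambda_t(j,\pm)$ proportional to $e^{\pm\zeta_j}$ at the start of round $t$. Algorithm 1 runs exponential weights on the losses

$$c_t(j,\pm)=\pm g_t\psi(x_t;w_j)\,\mathbf 1[U_t\le r_j]/\sqrt{r_j}.$$

The assumption on $T$ gives $\eta|c_t|\le1$. The usual potential argument, based on $e^{-z}\le1-z+z^2$ for $|z|\le1$, shows that every distribution $\lambda^*$ satisfies

$$\sum_t\langle\lambda_t-\lambda^*,c_t\rangle\le\frac{\ln(2m)}\eta+\eta\sum_t\langle\lambda_t,c_t^2\rangle .$$

We have $v_j^{(t)}=A\sqrt{r_j}(\lambda_t(j,+)-\lambda_t(j,-))$, and any $u\in W$ has the same form for some $\lambda^*$. Averaging over $U_t$ turns $\langle\lambda_t-\lambda^*,c_t\rangle$ into $g_t(G_{v^{(t)}}(x_t)-G_u(x_t))/A$, and bounds each coordinate of $c_t^2$ by 4. Therefore

$$\mathbb E\sum_tg_t\big(G_{v^{(t)}}(x_t)-G_u(x_t)\big)\le4A\sqrt{T\ln(2m)} .$$

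By convexity, $\tilde\ell(E_t,y_t)-\tilde\ell(G_u(x_t),y_t)\le g_t(E_t-G_u(x_t))$. It remains to bound $\mathbb E[g_te_t]$, where $e_t=E_t-G_{v^{(t)}}(x_t)$.

Given the past, $e_t$ has mean zero and variance at most $A^2/k\le\delta^2$. In the Lipschitz setting, $\mathbb E[g_te_t]\le2\delta=2\epsilon$. In the other settings,

$$\mathbb E[g_te_t]=\mathbb E\big[\big(g_t-\tilde\ell'(G_{v^{(t)}}(x_t),y_t)\big)e_t\big]\le\delta^2=\epsilon.\qquad∎$$

### A.2 Proof of Lemma 2

Let $\pi_0$ be the least admissible value. Then $\Lambda(\pi_0)=\tau$ and $1/\pi_0\le M$. Set $h=f\,\mathbf 1[|f|\le\tau/\pi_0]$, so that $\|h\|_\infty\le\tau M$.

Let $V=\{|f|>\tau/\pi_0\}$. If $\mu(V)\ge\pi_0$, concavity would give $\int_V|f|\,d\mu>\mu(V)\tau/\pi_0\ge\Lambda(\mu(V))$, a contradiction. Hence $\mu(V)<\pi_0$ and $\|f-h\|_1\le\tau$.

For $r\in\{2,4\}$ put $S_r=\sup_{\pi\ge\pi_0}\Lambda(\pi)^r/\pi$. Partition $\Omega$ into the sets $\{t/2<|h|\le t\}$, for those $t=2^{-i}\tau/\pi_0$ with $i\ge0$ and $t>\Lambda(1)$, and one remaining set, to which we assign $t=\Lambda(1)$. There are at most $J$ sets, and $|h|\le t$ on each.

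Consider one of these sets. Let $\pi$ be its measure and $b$ the integral of $|h|$ over it, so that $b\le\Lambda(\pi)$. Then $tb^{r-1}\le2S_r$, as we check in three cases.

- For the remaining set, $t$ and $b$ are at most $\Lambda(1)$.
- For another set with $\pi\ge\pi_0$, we have $t\le2b/\pi$.
- For another set with $\pi<\pi_0$, we have $b\le\tau$ and $t\le\tau/\pi_0$.

The integral of $|h|^{r/(r-1)}$ over the set is at most $(tb^{r-1})^{1/(r-1)}$. Summing over the sets gives $\|h\|_2^2\le2JS_2$ and $\|h\|_{4/3}^4\le2J^3S_4$. Finally, the definitions of $M$ and $Q$ give $S_2\le\min\{\delta^2M,\epsilon^2Q\}$ and $S_4\le\epsilon^2\delta^2Q$. ∎

### A.3 Proof of Lemma 3

Take $h$ from Lemma 2. In this proof integrals are with respect to $\mu$, and $\|\cdot\|$ is the $L_2$ norm under the input distribution. Let $I=\int|h|^{4/3}$ and

$$R_0=\max\Big\{1,\ \frac2{\delta^2}\min\big\{I|h|^{2/3},\|h\|_2^2\big\}\Big\}.$$

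Then $R_0\le4JM$, and

$$\int\frac{h^2}{R_0}\le\delta^2,\qquad\int|h|\sqrt{R_0}\le\|h\|_1+\frac{\sqrt2\,\|h\|_{4/3}^2}\delta. \tag{7}$$

**The tilt.** We choose functions $R$ and $h^*$ such that

$$R_0\le R\le6JM,\qquad\int_{\{R>R_0\}}R\le36,\qquad|h^*|\le2|h|,\qquad\|h^*-h\|_1\le6\delta. \tag{8}$$

In the Lipschitz and well specified settings, take $R=R_0$ and $h^*=h$.

In the smooth setting, let $\phi(w)=\mathbb E[\tilde\ell'(F_h(x),y)\psi(x;w)]$, so that $|\phi|\le2$. For $\sigma>0$ define

$$R_\sigma=\max\Big\{R_0,\frac{6|h\phi|}\sigma\Big\},\qquad v(\sigma)=\int\frac{h^2\phi^2}{R_\sigma}.$$

The function $v$ is continuous and bounded. Hence there is a least $\sigma\ge\epsilon$ with $v(\sigma)\le\sigma^2$. For this value, either $\sigma=\epsilon$ or $v(\sigma)=\sigma^2$. Put

$$R=R_\sigma,\qquad h^*=h-\frac{6h^2\phi}{\sigma R}.$$

We verify the four parts of (8) in order.

- Since $\tau=\epsilon$, we have $6|h\phi|/\sigma\le12M\le6JM$.
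- Where $R>R_0$ we have $R=36h^2\phi^2/(\sigma^2R)$, whose integral is at most 36.
- Since $6|h\phi|\le\sigma R$, we have $|h^*-h|\le|h|$.
- By Cauchy–Schwarz and (7), $\|h^*-h\|_1\le(6/\sigma)\,\delta\sqrt{v(\sigma)}\le6\delta$.

**Sampling.** In all three settings define

$$u_j=\frac{h^*(w_j)}{\lceil R(w_j)\rceil}\,\mathbf 1\big[j\le\lceil R(w_j)\rceil\big].$$

For any bounded $\chi$, the terms $u_j\chi(w_j)$ are independent, and

$$\mathbb E\sum_ju_j\chi(w_j)=\int h^*\chi,\qquad\operatorname{Var}\sum_ju_j\chi(w_j)\le4\int\frac{h^2\chi^2}R. \tag{9}$$

Taking $\chi=\psi(x;\cdot)$ and using (7) and (8), we get

$$\mathbb E\|G_u-F_h\|^2\le36\delta^2+4\delta^2=40\delta^2 .$$

Also $\mathbb E\sum_j|u_j|\le2\Lambda(1)$. By Cauchy–Schwarz on $\{R>R_0\}$, then (7) and Lemma 2,

$$\mathbb E\sum_j|u_j|\sqrt j\le3\int|h|\sqrt R\le3\Big(\int|h|\sqrt{R_0}+6\|h\|_2\Big)=O\big(J^{3/2}\epsilon\sqrt Q\big).$$

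By Markov's inequality, with probability at least $5/8$ none of these three quantities exceeds eight times the bound on its mean. On this event the two required bounds on $u$ hold, and $\|G_u-F_h\|^2\le320\delta^2$.

**The risk.** Recall that $|F_f-F_h|\le\tau$ everywhere. In the Lipschitz setting,

$$\tilde L(G_u)\le L(f)+2\|G_u-F_f\|\le L(f)+O(\epsilon).$$

In the well specified setting, $L(f)$ is at least the Bayes risk, so

$$\tilde L(G_u)\le L(G_u)\le L(f)+\tfrac12\big\|G_u-\mathbb E[y\mid x]\big\|^2\le L(f)+O(\epsilon).$$

In the smooth setting,

$$\tilde L(G_u)\le\tilde L(F_h)+\Big(\sum_ju_j\phi(w_j)-\int h\phi\Big)+\tfrac12\|G_u-F_h\|^2 .$$

By (9), the term in parentheses has mean $-6v(\sigma)/\sigma$ and variance at most $4\sigma^2$. By Chebyshev's inequality, except with probability $1/9$ it is at most $6\sigma-6v(\sigma)/\sigma$. This is zero if $v(\sigma)=\sigma^2$, and at most $6\epsilon$ if $\sigma=\epsilon$. Since $\tilde L(F_h)\le L(f)+2\epsilon$, the risk bound follows. The total failure probability is at most $3/8+1/9<1/2$. ∎

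### A.4 Proof of Lemma 4

Let $S$ be the number of nonzero $\theta_j$, and call $\theta$ *typical* if $s/2\le S\le2s$. By Chebyshev's inequality, $\theta$ is typical with probability at least $1-4/s\ge7/8$.

**The comparator.** For typical $\theta$, let $t=\alpha b_0/(2\sqrt s)$ and $f(j)=td\theta_j$. Then $F_f(x)=t\langle\theta,x\rangle$. Since $s\le33k_\pi$ and $d\le3s/\pi$,

$$\|f\|_1\le2ts\le b,\qquad\|f\|_\infty\le3ts/\pi\le b/\pi,$$

so $f$ is flat. We have $\mathbb E[zF_f]=t\gamma S$ and $\mathbb E[F_f^2]\le t^2S(1+\gamma^2S)\le2t^2S$. By (6), the gain of $F_f$ is at least

$$S\big(t\gamma-t^2/a\big)\ge\frac{S\alpha^2\epsilon}{4s}\ge\frac{\alpha^2\epsilon}8 .$$

Fix $\theta$, and let $\hat z$ be the posterior mean of a test sign $z$ after at most $l$ adaptively chosen coordinates of $x$ are read. Each coordinate adds at most $\gamma\ln\frac{1+\gamma}{1-\gamma}\le4\gamma^2$ to the KL divergence between the cases $z=1$ and $z=-1$. By (4),

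$$\mathbb E\,\hat z^2\le4\gamma^2l. \tag{10}$$

In the well specified setting $b_0=\sqrt\epsilon$. Reading the $S$ relevant coordinates in (10) gives $\mathbb E(\mathbb E[y\mid x])^2\le8\alpha^2\epsilon$, while $\mathbb E F_f^2\le\alpha^2\epsilon$. Hence $f$ meets the condition of that setting.

In every setting, then, with probability at least $5/8$ the vector $\theta$ is typical and the learner gains at least $\alpha^2\epsilon/16$. Call this event *success*.

**What success implies.** Let $\bar G_V$, for $V\subseteq\{1,\dots,d\}$, be the Fourier coefficients of $\bar G$ on the uniform cube. Let $\|\bar G\|$ be its $L_2$ norm there. Expanding the density $\prod_j(1+\gamma z\theta_jx_j)$ gives

$$\Gamma(\theta):=\mathbb E[z\bar G(x)]=\sum_{|V|\text{ odd}}\gamma^{|V|}\,\bar G_V\prod_{j\in V}\theta_j .$$

Success implies $\Gamma(\theta)>0$. Since $\Gamma$ is odd, $\Gamma(\theta')>0$ has probability at most $1/2$. Also, $\Gamma(\theta)>0$ is impossible when $k=0$. If $b<\delta$, then $s=32$ and $k_\pi=1$, and the lemma follows from (5) with $u=0$.

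Assume now that $b\ge\delta$, and put $\beta=\gamma\sqrt s=\alpha\epsilon/\delta\le\alpha$. For the absolute loss, $\beta=\alpha$ and $\|\bar G\|\le\epsilon$, so success gives

$$\Gamma(\theta)\ge\alpha\beta\|\bar G\|/16. \tag{11}$$

For the squared loss, the density of $x$ relative to the uniform measure is

$$\tfrac12\prod_j(1+\gamma\theta_jx_j)+\tfrac12\prod_j(1-\gamma\theta_jx_j)\ge(1-\gamma^2)^{S/2}\ge\tfrac12 .$$

Success therefore gives $\Gamma(\theta)\ge\beta^2/16+\|\bar G\|^2/4\ge\beta\|\bar G\|/4$, and (11) holds again.

By Cauchy–Schwarz and $\gamma^2S\le2\beta^2$, the terms of $\Gamma(\theta)$ with $|V|\ge3$ total at most

$$\|\bar G\|\sqrt{\sinh(\gamma^2S)-\gamma^2S}\le2\beta^3\|\bar G\|\le\alpha\beta\|\bar G\|/32 .$$

Let $e_j=\bar G_{\{j\}}/\|\bar G\|$, with $e=0$ if $\bar G=0$. This vector is determined by $\mathcal T$ and has Euclidean norm at most 1. We have shown that success implies

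$$\Gamma(\theta)>0\quad\text{and}\quad\langle e,\theta\rangle\ge\alpha\sqrt s/32 .$$

With $\theta'$ in place of $\theta$, this event has probability at most $\min\{1/2,\exp(-\alpha^2s/2048)\}$, by symmetry and Hoeffding's inequality. Now (5) gives $\mathcal I\ge c_1s$.

**The cost of prediction.** Fix a successful run and apply (10) to the evaluations that its predictor makes. For the squared loss, the gain is at most $\mathbb E\hat z^2/2\le2\gamma^2k$ and at least $\gamma^2s/16$. For the absolute loss, it is at most $\epsilon\,\mathbb E|\hat z|\le2\epsilon\gamma\sqrt k$ and at least $\alpha\epsilon\gamma\sqrt s/16$. In both cases $k\ge\alpha^2s/1024$. ∎

### A.5 Proof of Lemma 5

Up to a factor independent of $\theta$, the likelihood of $\mathcal T$ is the product of $1+\gamma z_i\theta_jx_{ij}$ over the distinct evaluated pairs $(i,j)$. Hence the $\theta_j$ remain independent given $\mathcal T$, even when evaluations are adaptive.

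Let $P_{j,0},P_{j,+},P_{j,-}$ be the laws of $\mathcal T$ given $\theta_j=0,1,-1$. Let $\xi_j=\mathbb E[\theta_j\mid\mathcal T,\theta_j\ne0]$. A sign of mean $\xi$ has KL divergence at most $\xi^2$ from a uniform sign. The chain rule therefore gives

$$\mathcal I\le\sum_j\mathbb E\big[|\theta_j|\xi_j^2\big]=\nu\sum_j\Delta(P_{j,+},P_{j,-}).$$

If unit $j$ is never drawn, then $\xi_j=0$. The draws are independent of $\theta$, so $\Delta(P_{j,+},P_{j,-})\le m/d$. This proves the first bound.

Let $T_j$ be the number of distinct examples on which coordinate $j$ is evaluated. Each contributes $-\frac12\ln(1-\gamma^2)\le\gamma^2$ to the KL divergence of the case $\theta_j=0$ from either nonzero case. Apply the chain rule with the other coordinates of $\theta$ fixed, and then average using convexity of KL. This gives

$$\mathrm{KL}(P_{j,0}\|P_{j,\pm})\le\gamma^2\,\mathbb E[T_j\mid\theta_j=0].$$

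By (4) and the triangle inequality for $\mathrm H$,

$$\Delta(P_{j,+},P_{j,-})\le2\mathrm H^2(P_{j,0},P_{j,+})+2\mathrm H^2(P_{j,0},P_{j,-})\le4\gamma^2\,\mathbb E[T_j\mid\theta_j=0].$$

The second bound follows from $T_j\le n$. For the third, $\Pr[\theta_j=0]\ge1/2$ gives $\mathbb E[T_j\mid\theta_j=0]\le2\,\mathbb ET_j$, and $\sum_j\mathbb ET_j\le q$. ∎
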